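# Minimax Estimation and Model Checking for Nonparametric Function-on-Function Regression With Measurement Errors of Unknown Distribution

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

Nonlinear function-on-function models are usually fitted to noisy, discrete measurements, whereas their theory assumes complete curves. We determine the cost of such sampling for the smoothing spline ANOVA model of Wang, Dong, Ma, and Wang (2022). Each of $n$ subjects is measured at $k$ independent uniform times. The covariate curves are bounded and have known smoothness $\gamma$ in a moment sense, and the regression function lies in a known tensor product Sobolev ball of order $m$. The measurement errors are conditionally independent and centered, with bounded variance. Their distribution is otherwise unknown and may depend on the curves. For cubic splines ($m=2$) with any $\gamma>0$, and for $m\ge3$ with $\gamma>(2m-3)/4$, the minimax prediction risk is of order
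$$(\log n/n)^{2m/(2m+1)}+(nk)^{-1/2}+D^{-(2m-1)}$$
uniformly in $k$, where $D$ is the largest $x\le k$ with $x\log(1+x^{1+1/\gamma}/k)\le\log n$. Replacing the first term by $(\sqrt{\log n}/n)^{4m/(4m+1)}$ gives the minimax squared separation rate for testing the nonparametric concurrent model. Once $k\ge(\log n)^{1+1/\gamma}$, neither rate improves if the errors are known to be standard normal.

**KEYWORDS:** Errors in variables; Goodness of fit; Minimax rate; Smoothing spline ANOVA; Sparse functional data; U-statistic

## 1. Introduction

Functional data are modeled as curves but recorded as finitely many noisy values. For a linear model this gap can be bridged by pooling second moments over subjects. A nonlinear model depends on features of the curves that no fixed number of moments determines, so it is unclear how well such a model can be estimated or checked from the recorded data.

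In this article, we study the model of Wang, Dong, Ma, and Wang (2022),
$$Y_i(t)=\int_0^1 g_0(t,s,X_i(t),X_i(s))\,ds+\epsilon_i(t),\qquad i=1,\dots,n.\tag{1}$$
It contains the nonparametric concurrent model (NCM),
$$Y_i(t)=f(t,X_i(t))+\epsilon_i(t),\tag{2}$$
and the additive model, in which $g_0$ does not depend on $X_i(t)$. Wang et al. (2022) used smoothing spline analysis of variance (SS ANOVA) to fit (1) and to diagnose submodels such as (2). Their convergence rates assume complete curves and eigenvalue conditions. They noted the scarcity of rigorous tests and left the theory for sparse, irregular data open.

For the additive model with complete curves, Wang and Ruppert (2015) and Reimherr, Sriperumbudur, and Taoufik (2018) obtained optimal rates under eigenvalue conditions. Kim et al. (2018) and Sang and Li (2022) handled sparse data in nonlinear models by first reconstructing the curves. Sharp results on the effect of sampling are available for mean estimation (Cai and Yuan 2011) and, through unbiased estimation of the normal equations, for functional *linear* regression (Yan and Yao 2026). The latter is the closest work to ours. Deconvolution methods for nonlinear regression (Fan and Truong 1993; Han and Park 2018) treat finite-dimensional covariates with a known error law. We know of no minimax result for (1) with noisy, discretely observed curves.

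Our theoretical contribution is to find the minimax rates for estimating (1) and for testing (2), for every number $k$ of measurements per curve and with the error law unknown. The results hold under the conditions of Section 4.1, which cover cubic splines with any path smoothness $\gamma>0$. Write $L=\log n$ and
$$D=\max\{x\le k:\ x\log(1+x^{1+1/\gamma}/k)\le L\}.\tag{3}$$
Both rates contain the term $D^{-(2m-1)}$, where $m$ is the spline order. One may think of $1/D$ as the finest scale on which the dependence of $g_0$ on the covariate can be resolved. Solving (3) up to constants gives three regimes.

| Measurements per curve | Order of $D$ |
|---|---|
| $k\le L/\log L$ | $k$ |
| $L/\log L\le k\le L^{1+1/\gamma}$ | $L/\log(eL^{1+1/\gamma}/k)$ |
| $k\ge L^{1+1/\gamma}$ | $(kL)^{\gamma/(2\gamma+1)}$ |

The other terms in the rates arise from familiar mechanisms: tensor product smoothing (Lin 2000) and weakly excited directions, which also occur in linear models (Yan and Yao 2026). The term $D^{-(2m-1)}$ is caused by nonlinearity. For estimation with cubic splines and $\gamma\le4$, it accounts for the entire cost of sampling.

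Our methodological contribution is a corrected least squares criterion that needs no model for the errors. We replace the regression operator by a polynomial of high degree in a coarse projection of the curve and of low degree in a fine projection. The squared error criterion of this surrogate then has an exactly unbiased estimator.

Several ingredients come from other problems. Corrected criteria are classical (Nakamura 1990). Unbiased estimation of polynomial approximations, and lower bounds by moment matching, are due to Lepski, Nemirovski, and Spokoiny (1999) and Cai and Low (2011). Han, Jiao, and Mukherjee (2020) and Han, Jiao, Weissman, and Wu (2020) developed them for functionals of a single function, where the scale in our third regime also appears. Taylor expansion about a coarse estimate was used by Birgé and Massart (1995). The resolution $1/k$ is known for binomial mixtures (Tian, Kong, and Valiant 2017; Vinayak et al. 2019).

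Section 2 constructs the estimator and Section 3 the test. Section 4 states the results, and Section 5 discusses their scope. The appendices contain the proofs.

## 2. Model Space and Estimation

### 2.1. Model Space and Data

Let $m\ge2$ be an integer and let $\mathcal H=W_2^m[0,1]$ with its usual Hilbert norm. Let $R_x\in\mathcal H$ represent evaluation at $x$. The model space is $\mathcal M=\mathcal H^{\otimes4}$, and each SS ANOVA submodel is a closed subspace. Ordering the factors of $g(t,s,x,z)$ as $(t,x,s,z)$, put
$$\mu=\int R_s\otimes R_{X(s)}\,ds,\qquad \phi(t)=R_t\otimes R_{X(t)}\otimes\mu,\qquad Ag(t)=\langle g,\phi(t)\rangle .$$
Then $Ag_0$ is the integral in (1). We identify twofold tensors with Hilbert–Schmidt operators. With complete curves, subject $i$ would contribute $\langle g,G_ig\rangle-2\langle b_i,g\rangle$ to the least squares criterion, where
$$G_i=\int\phi_i(t)\otimes\phi_i(t)\,dt,\qquad b_i=\int Y_i(t)\phi_i(t)\,dt .$$
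We observe only $(T_{ij},W_{ij},Z_{ij})$, $j=1,\dots,k$. Here $W_{ij}$ and $Z_{ij}$ are unbiased measurements of $X_i(T_{ij})$ and $Y_i(T_{ij})$.

### 2.2. A Two-Scale Polynomial Surrogate

Let $\varepsilon>0$ be a small constant, fixed in Appendix A, and let $N=\lfloor\varepsilon D\rfloor$. If $N<m$, our rates are of constant order, and we use the estimate zero and a test that never rejects. Suppose from now on that $N\ge m$, and set
$$h_1=1/\lceil N^{1/\gamma}\rceil,\qquad h_2=1/\lceil N^{(m-1/2)/\gamma}\rceil .$$

Let $K_h$ be the kernel of the $L^2[0,1]$ projection onto piecewise polynomials of degree less than $\gamma$ on bins of width $h$. It vanishes unless its arguments share a bin, and $|K_h|\le\kappa/h$ with $\kappa=\max(2,\lceil\gamma\rceil^2)$. The coarse and fine projections of a curve are
$$u(t)=\int K_{h_1}(t,s)X(s)\,ds,\qquad v(t)=\int K_{h_2}(t,s)X(s)\,ds .$$

Fix a bounded linear extension of $\mathcal H$ into the functions in $W_2^m(\mathbb R)$ supported in $[-2,2]$. Let $\Pi f$ be the Chebyshev series of the extension of $f$ on $[-2\kappa,2\kappa]$, truncated at degree $N$. Define the $\mathcal H$-valued polynomial $\tau$ by
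$$\langle\tau(u,v),f\rangle=\sum_{l=0}^{m-1}(\Pi f)^{(l)}(u)\frac{(v-u)^l}{l!}.\tag{4}$$
The surrogate for $R_{X(t)}$ is $\tau_t=\tau(u(t),v(t))$.

### 2.3. Corrected Least Squares

Divide the measurements of a subject into seven groups of size $k'=\lfloor k/7\rfloor$. Our choice of $\varepsilon$ ensures $k'\ge2N$. For one group, define the U-statistics
$$U_{a,h}(t)=\binom{k'}{a}^{-1}\sum_{j_1<\dots<j_a}\ \prod_{l=1}^aK_h(t,T_{j_l})W_{j_l},\qquad U_{0,h}=1 .$$

Arrange the first six groups in three pairs. For a polynomial $Q(u,v)$ with Hilbert space coefficients, obtain $[Q]_p(t)$ by replacing each monomial $u^av^b$ with $U_{a,h_1}(t)U_{b,h_2}(t)$. The two factors are computed from the two groups of pair $p$. Given the curves, $[Q]_p(t)$ has mean $Q(u(t),v(t))$, whatever the error law. Put
$$\hat\mu_p=\int R_s\otimes[\tau]_p(s)\,ds\quad(p=1,2),\qquad \hat\Gamma=\int[(R_t\otimes\tau)^{\otimes2}]_3(t)\,dt,$$
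$$\hat\eta=\frac1{k'}\sum_{j\in\text{group }7}Z_j\,R_{T_j}\otimes[\tau]_3(T_j).$$
The substitutes for $G_i$ and $b_i$ are
$$\hat G_i=\hat\Gamma\otimes\tfrac12(\hat\mu_1\otimes\hat\mu_2+\hat\mu_2\otimes\hat\mu_1),\qquad \hat b_i=\hat\eta\otimes\hat\mu_1,$$
where $\hat G_i$ is the tensor product of two operators on $\mathcal H\otimes\mathcal H$. With $\hat G$ and $\hat b$ their averages over subjects, the estimate is
$$\hat g\in\arg\min_{\|g\|\le B}\{\langle g,\hat Gg\rangle-2\langle\hat b,g\rangle\}.\tag{5}$$
A minimizer exists because $\hat G$ is compact.

## 3. Model Checking

Let $\mathcal M_0$ be a closed subspace of $\mathcal M$, and consider the hypothesis $g_0\in\mathcal M_0$. Split the subjects into four parts of size $\lfloor n/4\rfloor$, and write $\hat G^{(a)},\hat b^{(a)}$ for the averages over part $a$. Compute $\hat g$ from part 1 and set $\hat S=\hat G^{(2)}+\lambda I$. If $\hat S$ is not positive definite, accept the hypothesis. Otherwise form the one-step estimates
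$$\check g_a=\hat g+\hat S^{-1}(\hat b^{(a)}-\hat G^{(a)}\hat g),\qquad a=3,4 .$$
Let $\hat P$ project onto the orthogonal complement of $\mathcal M_0$ in the inner product $\langle f,g\rangle_{\hat S}=\langle f,\hat Sg\rangle$. We reject when
$$\hat\Delta=\langle\hat P\check g_3,\hat P\check g_4\rangle_{\hat S}>K_2\lambda .\tag{6}$$
Theorem 4.2 specifies $\lambda$ and $K_2$. Using independent parts removes the variance term from the mean of $\hat\Delta$. Lundborg et al. (2024) use sample splitting in a related way for error-free covariates.

## 4. Statistical Properties

### 4.1. Loss Function and Regularity Conditions

We measure error by $V(g)=E\int\{Ag(t)\}^2dt$, where the expectation is over a new covariate curve. The lack of fit of $\mathcal M_0$ is
$$\Delta=\inf_{f\in\mathcal M_0}V(g_0-f).$$
Neither quantity requires $g_0$ to be identifiable. Fix $B\ge1$ and $\gamma>0$. Subjects are independent and identically distributed (iid).

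**Condition 1.** $\|g_0\|\le B$, and $E\{\epsilon(t)\mid X\}=0$ and $E\{\epsilon(t)^2\mid X\}\le B$ for all $t$.

**Condition 2.** $X$ is continuous with values in $[0,1]$. For every interval $I\subset[0,1]$,
$$E\,\omega_I^{12m}\le(B|I|^\gamma)^{12m},\qquad \omega_I=\inf_{\deg q<\gamma}\ \sup_{t\in I}|X(t)-q(t)| ,$$
where the infimum is over polynomials.

**Condition 3.** Given $(X,Y)$, the triples $(T_j,W_j,Z_j)$ are iid and $T_j$ is uniform on $[0,1]$. Given $(X,Y,T_j)$, the variables $W_j$ and $Z_j$ have means $X(T_j)$ and $Y(T_j)$ and variances at most $B$.

**Condition 4.** Either $m=2$, or $m\ge3$ and $\gamma>(2m-3)/4$.

For suitable $B$, Condition 2 covers Hölder balls of order $\gamma$ and, with $\gamma=1/2$, bounded Lipschitz transforms of Brownian motion. Condition 3 covers additive, heteroscedastic, binary and count measurements.

Let $\mathcal P$ be the class of models satisfying Conditions 1–3. Let $\mathcal P_{\mathrm N}$ be the subclass in which the errors $W_j-X(T_j)$ are standard normal and independent of everything else. Below, $n\ge n_0$ and $k\ge1$ is arbitrary. The number $n_0$, the constants $c,C$, and the constants implicit in $\asymp$ depend only on $m,\gamma,B$ and, for tests, on the error level. Put
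$$\rho=(nk)^{-1/2}+D^{-(2m-1)},$$
$$r_E=(L/n)^{2m/(2m+1)}+\rho,\qquad r_T=(\sqrt L/n)^{4m/(4m+1)}+\rho .$$

### 4.2. Convergence Results for Estimation

**Theorem 4.1.** *Under Condition 4,*
$$\inf_{\bar g}\sup_{\mathcal P}E\,V(\bar g-g_0)\asymp r_E,$$
*where the infimum is over all estimators, and (5) attains this rate. The lower bound does not need Condition 4. It also holds over $\mathcal P_{\mathrm N}$ when $k\ge L^{1+1/\gamma}$.*

**Corollary 4.1.** *Let $m=2$ and $\gamma>0$. The following hold over $\mathcal P$.*

*(a) Uniformly consistent estimation is possible if and only if $k\to\infty$.*

*(b) The complete-curve rate $(L/n)^{4/5}$ is attainable if and only if*
$$kL\gtrsim(n/L)^{\max\{3/5,\ (8\gamma+4)/(15\gamma)\}}.$$

*(c) If $\gamma\le4$, the minimax risk is of order $(L/n)^{4/5}+D^{-3}$.*

Parts (a) and (b) follow from the table in Section 1. Part (c) is immediate in the first two regimes. In the third, use $(nk)^{-1/2}=\{(L/n)^{4/5}\}^{5/8}\{(kL)^{-4/3}\}^{3/8}$ and $3\gamma/(2\gamma+1)\le4/3$.

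**Remark.** Up to logarithms, the threshold in (b) is $k=n^{2/3}$ for $\gamma=2$ and $k=n^{16/15}$ for $\gamma=1/2$. The classical mean squared error for reconstructing one curve is $k^{-2\gamma/(2\gamma+1)}$. In the third regime, $D^{-(2m-1)}$ is this error raised to the power $m-1/2$, with a further logarithmic gain. Thus the regression operator can be learned much more accurately than the curves used to learn it.

### 4.3. Separation Rates for Model Checking

For $\alpha\in(0,1)$, let $r^*(\mathcal M_0)$ be the infimum of those $r$ for which some test $\varphi$ satisfies
$$\sup_{\mathcal P:\,g_0\in\mathcal M_0}E\varphi+\sup_{\mathcal P:\,\Delta\ge r}E(1-\varphi)\le\alpha .$$
An empty supremum is zero.

**Theorem 4.2.** *(a) Under Condition 4, $r^*(\mathcal M_0)\le Cr_T$ for every closed subspace $\mathcal M_0$. The test (6) attains this bound with $\lambda=K_1r_T$ and suitable constants $K_1,K_2$.*

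*(b) If $\mathcal M_0$ is the space of the NCM (2), or any closed subspace of it, then $r^*(\mathcal M_0)\ge cr_T$. This also holds over $\mathcal P_{\mathrm N}$ when $k\ge L^{1+1/\gamma}$.*

**Remark.** Part (a) and a union bound give a selection rule for any fixed finite list of SS ANOVA models. With probability at least $1-\alpha$, it retains every correct model and discards every model with $\Delta\ge Cr_T$, where $C$ also depends on the length of the list.

## 5. Conclusion and Discussion

For the cubic spline version of model (1), we obtained the minimax rates of estimation and of testing the NCM at every sampling frequency and every path smoothness. The procedures use no information about the error law beyond Condition 3.

The results have several limits. The rates are worst-case over covariate laws, and a particular law may allow faster ones. The lower bounds use heteroscedastic responses and the moment form of Condition 2. For $k<L^{1+1/\gamma}$ they use binary covariate measurements, and known normal errors may permit better rates there. The procedures require $\gamma$, $B$ and uniform sampling times, and we have not studied them numerically. Adaptation to $\gamma$, practical calibration of (6), and the case $m\ge3$ with $\gamma\le(2m-3)/4$ remain open.

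## Appendix A. Upper Bounds

Write $\delta=N^{-(2m-1)}\asymp D^{-(2m-1)}$, and let $E_*$ denote expectation given $(X,Y)$. Define
$$\Omega(t)=\{1+N|u(t)-X(t)|+N^{m-1/2}|v(t)-X(t)|\}^{4m}.$$
On a bin $I$, the projection error is at most $(1+\kappa)\omega_I$. Condition 2 therefore gives $\sup_tE\,\Omega(t)^3\le C$. Also $|u(t)|,|v(t)|\le\kappa$.

### A.1. The Surrogate and Its Estimator

**Lemma A.1.** *Let $|u|,|v|\le\kappa$ and $x\in[0,1]$. Then $\|\tau(u,v)\|\le C$ and*
$$\|\tau(u,v)-R_x\|\le C\{N^{1/2-m}+|v-u|^{m-1/2}+|v-x|\}.\tag{7}$$
*For $Q=\tau$ or $Q=\tau\otimes\tau$,*
$$\|\partial_u^a\partial_v^bQ\|\le C^{a+1}N^{e_{ab}}(1+N|v-u|)^{2m-2},\tag{8}$$
*where $e_{a0}=(a-3/2)_+$ and $e_{ab}=(a-1/2)_+$ for $b\ge1$.*

*Proof.* Let $\|f\|\le1$. The map $\vartheta\mapsto f(2\kappa\cos\vartheta)$ has bounded periodic $W_2^m$ norm. Hence $\Pi f(x)=\sum_{j\le N}f_j\Psi_j(x/2\kappa)$, where $\Psi_j$ are the Chebyshev polynomials and $\sum_{j\ge0}(1+j)^{2m}f_j^2\le C$.

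Let $|x|\le1/2$ and $1\le l\le j$. On the complex circle of radius $l/(4j)$ about $x$ we have $|\Psi_j|\le e^{Cl}$. Cauchy's estimate gives $|\Psi_j^{(l)}(x)|\le(Cj)^l$. By the Cauchy–Schwarz inequality, on $[-\kappa,\kappa]$,
$$|\Pi f-f|\le CN^{1/2-m},\qquad |(\Pi f)^{(l)}|\le C^{l+1}N^{(l-m+1/2)_+}\quad(l\ge0).\tag{9}$$
In particular $\|\tau\|\le C$ and $|(\Pi f)'|\le C$. With $r=v-u$, the difference between (4) and $\Pi f(v)$ is at most
$$C\sum_j|f_j|\min(|jr|^m,|jr|^{m-1})\le C|r|^{m-1/2}.$$
This proves (7).

The derivative $\partial_u^a\partial_v^b$ of (4) vanishes for $b\ge m$. Otherwise it is a combination of the terms $(\Pi f)^{(a+b+j)}(u)r^j$, $0\le j<m$, with coefficients of total size at most $m2^a$. By (9),
$$\|\partial_u^a\partial_v^b\tau\|\le C^{a+1}N^{(a+b-m+1/2)_+}(1+N|r|)^{m-1}.$$
Since $m\ge2$, the exponent of $N$ is at most $e_{ab}$. Leibniz's rule gives (8) for $\tau\otimes\tau$. ∎

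**Lemma A.2.** *Let $\varepsilon$ be small enough, and put*
$$\nu=k^{-1}\{1+(kh_2)^{3-2m}\}(1+n^{2\varepsilon}/N).$$
*Let $Q=\tau$ or $\tau\otimes\tau$, and let $\Phi(t)$ be a Hilbert-valued function determined by the curves. Then*
$$E_*\Big\|\int\Phi(t)\otimes\{[Q]_p(t)-Q(u(t),v(t))\}\,dt\Big\|^2\le C\nu\int\|\Phi\|^2\Omega .\tag{10}$$
*Moreover, $E_*\|[\tau]_p(t)\|^2\le Ck\nu\,\Omega(t)$.*

*Proof.* Let $\mathring U_{a,h}$ be defined like $U_{a,h}$, with each factor centered at its conditional mean. Expanding the products gives the Hoeffding decomposition
$$[Q]_p(t)=\sum_{a\le2N,\ b\le2m-2}\frac{\partial_u^a\partial_v^bQ(u(t),v(t))}{a!\,b!}\,\mathring U_{a,h_1}(t)\,\mathring U_{b,h_2}(t).$$
Terms with different $(a,b)$ are orthogonal, even at different times. Also
$$E_*\mathring U_{a,h}(t)\mathring U_{a,h}(t')=\binom{k'}a^{-1}c_h(t,t')^a,$$
where $c_h$ is the conditional covariance kernel of $K_h(\cdot,T)W$.

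Let $\bar c_h$ be the corresponding uncentered kernel. It is bounded by $C/h$ and vanishes unless its arguments share a bin. By the Schur product theorem, $c_{h_1}^ac_{h_2}^b\preceq\bar c_{h_1}^a\bar c_{h_2}^b$ as positive semidefinite kernels. For $a+b\ge1$, the latter kernel has operator norm at most $(C/h_1)^a(C/h_2)^bh_*$, where $h_*=h_1$ if $b=0$ and $h_*=h_2$ otherwise.

We use the inequality $a!\binom Ma\ge(M/e)^a$ for $0\le a\le M$. Together with (8), it bounds the contribution of $(a,b)$ to (10) by $\int\|\Phi\|^2\Omega$ times
$$\frac{C^{a+1}}{a!}N^{2e_{ab}}(kh_1)^{-a}(kh_2)^{-b}h_* .\tag{11}$$
Put $z=CN^2/(kh_1)$ and $\Sigma=\sum_{a\le2N}z^a/a!$. For $b=0$, the sum of (11) over $a\ge1$ is at most $Ck^{-1}(1+\Sigma/N)$. For $b\ge1$, its sum over $a\ge0$ is at most $Ck^{-1}(kh_2)^{1-b}(1+\Sigma/N)$.

The same binomial inequality gives
$$\Sigma\le\Big(1+\frac{ez}{2N}\Big)^{2N}\le\Big(1+\frac{CN^{1+1/\gamma}}k\Big)^{2N}\le\Big(1+\frac{D^{1+1/\gamma}}k\Big)^{2\varepsilon D}\le n^{2\varepsilon}.$$
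Here $C$ does not depend on $\varepsilon$, and we take $\varepsilon$ so small that $C\varepsilon^{1+1/\gamma}\le1$. This proves (10).

For the pointwise bound, omit $h_*$ from (11) and include $a=b=0$. For $Q=\tau$, only $b\le m-1\le2m-3$ occurs, so the sum is at most $Ck\nu$. ∎

Let $\tilde Ag(t)=\langle g,R_t\otimes\tau_t\otimes\int R_s\otimes\tau_s\,ds\rangle$. Regard $A$ and $\tilde A$ as operators from $\mathcal M$ to $L^2(P\otimes dt)$, and put $G=EG_i=A^*A$.

**Lemma A.3.** *Under Conditions 1–4 and for small enough $\varepsilon$, we have $\|\tilde A-A\|^2\le C\delta$,*
$$\tilde G:=E\hat G_i=\tilde A^*\tilde A,\qquad \tilde b:=E\hat b_i=\tilde A^*Ag_0,\tag{12}$$
$$w:=E\|\hat G_i-G_i\|_{HS}^2+E\|\hat b_i-b_i\|^2\le Cn(\rho+1/n)^2.\tag{13}$$

*Proof.* By (7), $\|\tau_t-R_{X(t)}\|^2\le C\delta\,\Omega(t)$. As $\tau$ is bounded, the same bound holds for the tensor squares, and $\|\tilde A-A\|^2\le C\delta$. The identities (12) follow from the conditional independence of the groups and from $E\{Y(t)\mid X\}=Ag_0(t)$.

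Let $\Gamma=\int(R_t\otimes R_{X(t)})^{\otimes2}dt$ and $\eta=\int Y(t)R_t\otimes R_{X(t)}\,dt$. By (10),
$$E_*\|\hat\mu_p-\mu\|^2+E_*\|\hat\Gamma-\Gamma\|_{HS}^2\le C(\nu+\delta)\int\Omega .$$
Given the curves and pair 3, $\hat\eta$ is an iid average. Its mean is $\int Y(t)R_t\otimes[\tau]_3(t)\,dt$, and its variance is at most $Ck^{-1}\int(1+Y^2)\|[\tau]_3\|^2$. The two parts of Lemma A.2 give
$$E_*\|\hat\eta-\eta\|^2\le C(\nu+\delta)\int(1+Y^2)\Omega .$$
The factors in $\hat G_i$, and those in $\hat b_i$, are conditionally independent. Using $E\Omega(t)^3\le C$ and $E\{Y(t)^2\mid X\}\le C$, we obtain
$$w\le C(\nu+\delta)(1+\nu)^2 .$$

Put $c_*=2+(2m-1)(2m-3)/\gamma$, and require $\varepsilon\le\min\{1/(6c_*),\,1/(16m)\}$.

Suppose first that $N<n^{2\varepsilon}$. Then $\nu\le Cn^{c_*\varepsilon}$ and $\delta\ge n^{-1/4}$. Hence $w\le Cn^{1/2}\le Cn\delta^2$.

Now suppose that $N\ge n^{2\varepsilon}$. For large $n$, (3) forces $D^{1+1/\gamma}\le k$, and then $D^{2+1/\gamma}\le2kL$. Thus
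$$kh_2\ge cN^{2-(m-3/2)/\gamma}/L .$$
If $\gamma>(2m-3)/4$, the right side exceeds one for large $n$, so $\nu\le C/k$. If $m=2$ and $\gamma$ is arbitrary, then $k^{-2}h_2^{-1}\le CL^2N^{-4}\le C\delta$. In both cases $w\le C(1/k+\delta)$, which implies (13). ∎

### A.2. The Complete-Curve Error

We use the effective dimension of Caponnetto and De Vito (2007), separately at each $t$. Put $\chi_t=R_{X(t)}\otimes\mu$, $H_t=E\,\chi_t\otimes\chi_t$ and
$$\mathcal N(\lambda)=\sup_t\operatorname{tr}\{H_t(H_t+\lambda)^{-1}\}.$$

**Lemma A.4.** *For $0<\lambda\le1$, $\mathcal N(\lambda)\le C\lambda^{-1/(2m)}\log(e/\lambda)$.*

*Proof.* Extend $\mathcal H$ boundedly to functions of period 2, and write $\bar a=\max(1,|a|)$. Then $\chi_t$ is the image, under a fixed bounded linear map, of the $\ell^2(\mathbb Z^3)$ vector
$$\zeta_{abc}=(\bar a\bar b\bar c)^{-m}e^{i\pi aX(t)}\int_0^1e^{i\pi\{bX(s)+cs\}}ds .$$
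With $q=\bar a\bar b$, Bessel's inequality gives $\sum_c\bar c^{2m}|\zeta_{abc}|^2\le2q^{-2m}$.

Let $M=\lambda^{-1/(2m)}$ and $\vartheta=2m/(2m+1)$. Keep the coordinates with $q\le M$ and $\bar c\le(M/q)^\vartheta$. At most $Cx\log(ex)$ pairs $(a,b)$ have $q\le x$. The number of coordinates kept is therefore at most $C\sum_{q\le M}(M/q)^\vartheta\le CM\log(eM)$, where sums run over pairs. The others have squared norm at most
$$2\sum_{q>M}q^{-2m}+2M^{-2m}\sum_{q\le M}(M/q)^\vartheta\le C\lambda M\log(eM).$$
So the eigenvalues of $H_t$ beyond the first $CM\log(eM)$ sum to at most $C\lambda M\log(eM)$. This proves the claim. ∎

For $f\in\mathcal M$ let $f_t=f(t,\cdot)\in\mathcal H^{\otimes3}$. Then $\|f_t\|\le C\|f\|$ and $\int\langle f_t,H_tf_t\rangle dt=V(f)$. Hence, for any $\mathcal H^{\otimes3}$-valued function $\zeta_t$,
$$\Big|\int\langle f_t,\zeta_t\rangle dt\Big|^2\le C\{V(f)+\lambda\|f\|^2\}\int\|(H_t+\lambda)^{-1/2}\zeta_t\|^2dt .\tag{14}$$

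### A.3. Proof of the Upper Bound in Theorem 4.1

Let $\bar G$ and $\bar b$ be the averages of the $G_i$ and $b_i$, and write
$$\hat G=\tilde G+(\bar G-G)+\mathcal E_G,\qquad \hat b=\tilde b+(\bar b-Gg_0)+\mathcal E_b .\tag{15}$$
The remainders are centered iid averages, so $E\|\mathcal E_G\|_{HS}^2+E\|\mathcal E_b\|^2\le w/n$.

Let $f=\hat g-g_0$, so that $\|f\|\le2B$. By (5), $\langle f,\hat Gf\rangle\le2\langle f,\hat b-\hat Gg_0\rangle$. Substituting (12) and (15) yields
$$\|\tilde Af\|^2\le2\langle\tilde Af,(A-\tilde A)g_0\rangle+\int\langle f_t,\zeta_t\rangle dt+C(\|\mathcal E_G\|+\|\mathcal E_b\|),$$
where
$$\zeta_t=\frac2n\sum_i\epsilon_i(t)\chi_{it}-\frac1n\sum_i(\chi_{it}\otimes\chi_{it}-H_t)f_t .$$
Apply $(H_t+\lambda)^{-1/2}$, and bound the second term by a Hilbert–Schmidt norm times $\|f_t\|\le C$. Since $\chi_t$ is bounded, this gives
$$E\|(H_t+\lambda)^{-1/2}\zeta_t\|^2\le C\mathcal N(\lambda)/n .$$
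Also $V(f)\le2\|\tilde Af\|^2+C\delta$. By (14) and Young's inequality,
$$E\,V(f)\le C\{\delta+\lambda+\mathcal N(\lambda)/n+(w/n)^{1/2}\}.$$
Take $\lambda=(L/n)^{2m/(2m+1)}$ and apply Lemmas A.3 and A.4. ∎

### A.4. Proof of Theorem 4.2(a)

We use the following case of the operator Bernstein inequality (Minsker 2017; Tropp 2015, Chapter 7). Let $\Xi_1,\dots,\Xi_n$ be iid centered self-adjoint operators. Suppose $\|\Xi_i\|\le U$, $\|E\Xi_i^2\|\le U$ and $\operatorname{tr}E\Xi_i^2\le U^2$, with $U\ge1$. Then $P(\|n^{-1}\sum\Xi_i\|>1/4)\le CUe^{-cn/U}$ with absolute constants.

Let $\lambda=K_1r_T$ with $K_1\ge1$. Lemmas A.3 and A.4, and the inequality $2m/(2m+1)>(4m-1)/(4m+1)$, give
$$\delta+\mathcal N(\lambda)^{1/2}/n\le C\lambda,\qquad w/n\le C\lambda^2/K_1^2,\qquad r_E\le Cn\lambda^2 .\tag{16}$$
Put $S=\tilde G+\lambda I$. Since $\|\tilde A-A\|^2\le C\lambda$, we have $c(G+\lambda I)\preceq S\preceq C(G+\lambda I)$.

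*Step 1: the metric.* Let $\mathcal A$ be the event $S/2\preceq\hat S\preceq3S/2$. Apply the Bernstein inequality on part 2 to $S^{-1/2}(G_i-G)S^{-1/2}$, with $U=C(1+1/\lambda)$. Its hypotheses hold because $G_i\succeq0$ and $\operatorname{tr}G_i\le C$. Apply Chebyshev's inequality to $\mathcal E_G$. Then $P(\mathcal A^c)\le C/K_1^2+o(1)$, which is at most $\alpha/4$ for large $K_1$ and $n$.

*Step 2: the bias.* Let $f=\hat g-g_0$. Write $\check g_a=g_0+e+\hat S^{-1}\xi_a$, where $\xi_a$ is $\hat b^{(a)}-\hat G^{(a)}\hat g$ minus its mean given parts 1 and 2. By (12),
$$\hat Se=\lambda f+(\hat G^{(2)}-\tilde G)f+\tilde A^*(A-\tilde A)g_0 .$$
Here $f$ is independent of part 2, $\|G_if\|^2\le C\langle f,G_if\rangle$, and $\|S^{-1/2}\tilde A^*\|\le1$. Section A.3 gives $EV(f)\le Cr_E$. Therefore, by (16),
$$E\|e\|_{\hat S}^21_{\mathcal A}\le C\Big\{\lambda+\frac{r_E+w}{n\lambda}+\delta\Big\}\le C\lambda .$$

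*Step 3: the variance.* Condition on parts 1 and 2. Let $\Theta$ be the second moment operator of
$$b_i-G_i\hat g=\int\{Y_i(t)-\langle\hat g,\phi_i(t)\rangle\}\,R_t\otimes\chi_{it}\,dt .$$
The residual in braces has bounded second moment given $X_i$. The Cauchy–Schwarz inequality gives $\Theta\preceq CG$, and (14) gives $\operatorname{tr}(S^{-1}\Theta)\le C\mathcal N(\lambda)$. Hence $\|S^{-1/2}\Theta S^{-1/2}\|_{HS}^2\le C\mathcal N(\lambda)$.

We have $\operatorname{cov}(\xi_a)\preceq C(\Theta+\Theta')/n$ for some $\Theta'\succeq0$ with $\operatorname{tr}\Theta'\le Cw$. Thus, on $\mathcal A$,
$$\|\hat S^{-1/2}\operatorname{cov}(\xi_a)\hat S^{-1/2}\|_{HS}\le C\{\mathcal N(\lambda)^{1/2}+w/\lambda\}/n\le C\lambda .$$
The vectors $\xi_3$ and $\xi_4$ are conditionally independent. So $\hat\Delta$ has conditional mean $M=\|\hat P(g_0+e)\|_{\hat S}^2$ and conditional variance at most $C(\lambda M+\lambda^2)$.

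*Step 4: the errors.* On $\mathcal A$, we have $M\le\|e\|_{\hat S}^2$ under the hypothesis, and $M\ge c\Delta-\|e\|_{\hat S}^2$ in general. Choose $K_2$ large, and then require $\Delta$ to exceed a large multiple of $K_2\lambda$. Markov's and Chebyshev's inequalities make each error probability at most $\alpha/2$. ∎

## Appendix B. Lower Bounds

We prove the lower bounds in Theorems 4.1 and 4.2 together, one term at a time.

Fix a smooth $\psi:\mathbb R\to[0,1]$ that is supported in $[1/16,15/16]$ and equals one on $[1/8,7/8]$. The measurement $W_j$ is either Bernoulli with mean $X(T_j)$ or normal with that mean and unit variance. The response is observed without error and is a fixed function times a sign $Y^*\in\{-1,1\}$. Given $X$, this sign is independent of the covariate data. Each construction uses a single law of $X$, and the null model is $g_0=0$. The constants $c_1,c_2>0$ are taken sufficiently small, in that order.

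### B.1. The First Terms

Let $\theta$ be uniform on $[0,1]^2$ and set
$$X(t)=\tfrac12+c_1\{\theta_1\psi(2t)+\theta_2\psi(2t-1)\}.$$
Condition 2 holds, and we may reveal $(\theta,Y^*)$ to the statistician. There are $M\asymp K\log K$ pairs of positive integers with $ij\le K$. For signs $\sigma_{ij}$ put
$$f_\sigma(\theta)=2\beta\sum_{ij\le K}\sigma_{ij}\cos(\pi i\theta_1)\cos(\pi j\theta_2),\qquad \beta^2=c_2K^{-2m}/M .$$
Let $\psi_0$ be smooth and nonzero, with values in $[0,1]$ and support in $[1/16,7/16]$. Define
$$g_\sigma(t,s,x,z)=\frac{\psi_0(t)\psi_0(s-1/2)}{\int\psi_0}\,f_\sigma\Big(\frac{x-1/2}{c_1},\frac{z-1/2}{c_1}\Big).$$
Then $\|g_\sigma\|\le B$ and $|f_\sigma|\le1/2$. Take $Y=\psi_0Y^*$ with $E(Y^*\mid\theta)=f_\sigma(\theta)$.

For estimation, let $K=(n/L)^{1/(2m+1)}$. Changing one sign gives Kullback–Leibler divergence at most $Cn\beta^2\le Cc_2$. Assouad's lemma (Tsybakov 2009) bounds the risk below by $cM\beta^2\asymp(L/n)^{2m/(2m+1)}$.

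For testing, let $K=(n/\sqrt L)^{2/(4m+1)}$. Since $E(f_\sigma\mid\theta_1)=0$, every $g_\sigma$ has
$$\Delta=M\beta^2\int\psi_0^2\asymp(\sqrt L/n)^{4m/(4m+1)}.$$
Following Ingster and Suslina (2003), mix uniformly over $\sigma$. The likelihood ratio to the null has second moment
$$E_{\sigma,\sigma'}\Big(1+\beta^2\sum\sigma_{ij}\sigma'_{ij}\Big)^n\le\exp(n^2\beta^4M/2)\le\exp(Cc_2^2).$$
For small $c_2$, the two error probabilities of any test sum to more than $\alpha$.

### B.2. A Reduction and the Term $(nk)^{-1/2}$

Suppose that $\|g\|\le B$ and that $Ag(t)=F(X)$ does not depend on $t$, with $|F|\le1$. Suppose also that $X(t)=1/2$ on a fixed set of measure at least $1/8$. Concurrent predictors are nonrandom on that set, so
$$V(g)\ge\Delta\ge\operatorname{var}(F)/8 .$$
Take $Y\equiv Y^*$ with conditional mean $F$, $-F$ or $0$. For one subject, the $\chi^2$ divergence of either of the first two models from the third equals
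$$\mathcal I=E\{E(F\mid T,W)^2\},$$
where $(T,W)$ denotes all covariate data of the subject. If $n\mathcal I$ is small enough, the three $n$-sample laws are close in total variation. The two-point argument then bounds both the minimax risk and $r^*$ below by $c\operatorname{var}(F)$.

Now let $X=1/2+a\sigma\psi$, with a uniform sign $\sigma$ and $a=c_1(nk)^{-1/4}$. Let $g=c_2(z-1/2)$, so that $\operatorname{var}(F)\asymp a^2$. If $p_\pm$ are the densities of $(T,W)$ given $\sigma=\pm1$, then for either measurement law
$$E\{E(\sigma\mid T,W)^2\}=\int\frac{(p_+-p_-)^2}{2(p_++p_-)}\le\int(\sqrt{p_+}-\sqrt{p_-})^2\le Cka^2 .$$
Thus $n\mathcal I\le Cc_1^4$, which gives the term $(nk)^{-1/2}$.

### B.3. The Term $D^{-(2m-1)}$

We may assume $D\le n$, since otherwise Section B.1 gives a larger bound. Let $y=D^{1+1/\gamma}/k$. Either $D=k$ and $y\ge1$, or $D\log(1+y)=L$. In both cases $D\min(1,y)\ge1$.

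Fix an even integer $p\ge\max(12m,1/\gamma)+2$ and let $C_1=2p+6+2/\gamma$. Put
$$M=\lceil C_1D\min(1,y)\rceil,\qquad a=c_1/D,\qquad J=\lceil D^{1/\gamma}\rceil .$$
For small $c_1$ we have $Ma\le1/4$.

*Step 1: a concentrated prior with vanishing signed moments.* Let $r$ be the largest odd integer not exceeding $M/(2p)$, and set
$$q(x)=\Big\{\frac{\Psi_r(x/M)}{rx/M}\Big\}^p .$$
This is a polynomial of degree less than $M/2$ with $q(0)=1$. We have $|\Psi_r(x)|\le\min(1,r|x|)$ on $[-1,1]$ and $r\ge M/(6p)$. Hence
$$0\le q(j)\le\min\{1,(6p/|j|)^p\},\qquad |j|\le M .$$
For integers $|j|\le M$, define probabilities and weights
$$\pi_j\propto\binom{2M}{M+j}q(j),\qquad d_j=(-1)^jq(j).$$
Because $\pi_j\le\pi_0q(j)$, we have $\pi_0\ge c$ and $\sum\pi_j|j|^{p-2}\le C$. A difference of order $2M$ annihilates polynomials of lower degree. Therefore
$$\sum_j\pi_jd_j\,j^l=0\quad(0\le l<M),\qquad \sum_j\pi_jd_j^2\ge\pi_0\ge c .\tag{17}$$

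*Step 2: the curves.* Draw a uniform sign $\sigma$ for each subject. Given $\sigma$, let $\theta_0,\dots,\theta_{J-1}$ be iid with $P(\theta_b=ja\mid\sigma)=\pi_j(1+\sigma d_j)$. Set
$$X(t)=\tfrac12+\sum_b\theta_b\psi(Jt-b)\in[\tfrac14,\tfrac34].$$
If $J|I|\le1$, then $I$ meets at most two bumps, and Taylor's theorem gives $\|\omega_I\|_{L^{12m}}\le Ca(J|I|)^\gamma$. Otherwise $\omega_I$ is bounded by the maximum of at most $3J|I|$ of the $|\theta_b|$. Then
$$\|\omega_I\|_{L^{12m}}\le Ca(J|I|)^{1/(p-2)}\le Ca(J|I|)^\gamma .$$
Since $aJ^\gamma\le2^\gamma c_1$, Condition 2 holds.

*Step 3: the regression function.* On $[-1/2,1/2]$ define
$$f_1(x)=c_2a^{m-1/2}\sum_jd_j\,\psi(x/a-j+1/2).$$
Then $f_1(ja)=c_2a^{m-1/2}d_j$. The bumps are disjoint and $\sum d_j^2\le C$, so $\|f_1\|_\infty+\|f_1^{(m)}\|_2\le Cc_2$.

Equip $W_2^m[-1/2,1/2]$ with this equivalent norm. Dilation of the argument by a factor in $[0,1]$ has operator norm at most one. The operator
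$$\mathcal Df(x)=\int_0^1f(x\psi(s))\,ds$$
therefore satisfies $\|\mathcal D-\frac34I\|\le\frac14$, and $\|\mathcal D^{-1}\|\le2$. Take $g(t,s,x,z)=(\mathcal D^{-1}f_1)(z-1/2)$. Then $\|g\|\le B$ and
$$F=Ag=J^{-1}\sum_bf_1(\theta_b).$$
By (17), $\operatorname{var}(F)\ge\{E(\sigma F)\}^2\ge cD^{-(2m-1)}$. It remains to show that $n\mathcal I\to0$.

*Step 4: reduction to one bin.* Fix the times. Mix the law of the measurements in bin $b$ over $\theta_b=ja$ with the weights $\pi_j$, $\pi_jd_j$ and $\pi_jd_j^2$. Call the resulting measures $P_b$, $\Lambda_b$ and $\Lambda_b'$. The signed measure $E\{d_{\theta_b/a};\,W\in\cdot\mid T\}$ equals
$$\frac12\sum_{\sigma=\pm1}(\Lambda_b+\sigma\Lambda_b')\otimes\bigotimes_{b'\ne b}(P_{b'}+\sigma\Lambda_{b'}).$$
The first factor has variation norm at most one, and the others are probability measures. Replacing each $P_{b'}+\sigma\Lambda_{b'}$ by $P_{b'}$ changes the measure by at most $\sum_{b'\ne b}\|\Lambda_{b'}\|_1$. After this replacement, $\Lambda_b'$ cancels in the sum over $\sigma$. Since $|F|\le1$,
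$$E\{E(F\mid T,W)^2\mid T\}\le\sum_b\|\Lambda_b\|_1 .\tag{18}$$

*Step 5: Bernoulli measurements.* Let bin $b$ contain $n_b$ times. The likelihood ratio of $\theta_b$ to $0$ is
$$\prod_j\{1+2\theta_b\psi(JT_j-b)(2W_j-1)\}.$$
Expand it in products of the signs $2W_j-1$, which are orthonormal under $\theta_b=0$. By (17), products of fewer than $M$ signs do not contribute to $\Lambda_b$. As $E\binom{n_b}l=\binom klJ^{-l}$,
$$E\|\Lambda_b\|_1^2\le\sum_{l=M}^k\binom klJ^{-l}(2Ma)^{2l}\le\sum_{l=M}^k(4ekMa^2/J)^l .$$
If $D=k$, then $M>k$ and the sum is empty.

Otherwise, $k/J\le D/y$ gives $kMa^2/J\le2C_1c_1^2/\max(1,y)$. For small $c_1$, the sum is at most
$$2\{e\max(1,y)\}^{-M}\le2\exp\{-C_1D\log(1+y)\}=2n^{-C_1}.\tag{19}$$
Since $J\le2n^{1/\gamma}$, (18) gives $\mathcal I\le3n^{-3}$.

*Step 6: normal measurements.* Suppose $k\ge L^{1+1/\gamma}$. Then $y<2$, because $y\ge2$ would force $D\le L$ and hence $y\le1$. For large $n$ it follows that $D<k$, so $L=D\log(1+y)$ and $D/y\ge L/4$.

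The counts $n_b$ have mean at most $D/y$. By Chernoff's bound, for a large constant $C_2$, all of them are at most $C_2D/y$ outside an event of probability $n^{-3}$. Under $\theta_b=0$, the likelihood ratios at $\theta$ and $\theta'$ have inner product $\exp\{\theta\theta'\sum_j\psi(JT_j-b)^2\}$. Hence (17) gives
$$\|\Lambda_b\|_1^2\le\sum_{l\ge M}\frac{(n_bM^2a^2)^l}{l!}\le\sum_{l\ge M}(en_bMa^2)^l .$$
When $n_b\le C_2D/y$ and $c_1$ is small, this is again bounded by (19). Thus $\mathcal I\le4n^{-3}$.

The reduction in Section B.2 now gives the term $D^{-(2m-1)}$ for both measurement laws. This completes the proofs of Theorems 4.1 and 4.2. ∎
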